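# Lower bounds for exact representation of functions in the quantics tensor train format

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the explicit quantics tensor train (QTT) decompositions of Oseledets can be improved. All results concern exact ranks, uniform grids with $n=2^d$ points, and the natural order of digits. For polynomials of any degree $p<n$, the least possible rank of each unfolding is found within a factor of 4. In particular, a nonzero vector with QTT-ranks at most $r$ has interpolation degree less than $r$ or at least $n-5r\sqrt n$. An entire function of exponential type either is an exponential polynomial, and then has bounded ranks, or has asymptotically maximal QTT-rank along a sequence of grids. This alternative fails in every class of faster growth.

## 1. Introduction

This paper gives converse theorems for the explicit tensor representations of functions constructed in [1]. Let $f$ be defined on $[a,b]$, and put

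$$v_i=f(a+ih),\qquad h=\frac{b-a}{n-1},\qquad i=0,\dots,n-1,\qquad n=2^d,\quad d\geqslant2 .$$

A *QTT-decomposition* of $f$ is an identity

$$v_i=G_1(i_1)G_2(i_2)\cdots G_d(i_d),\qquad i=i_1+2i_2+\dots+2^{d-1}i_d,\quad i_k\in\{0,1\},$$

where $G_k(i_k)$ is an $r_{k-1}\times r_k$ matrix and $r_0=r_d=1$. The least possible $r_k$, called the $k$-th *QTT-rank*, is the rank of the unfolding matrix

$$A_k=[v_{uL+j}]_{0\leqslant u<K,\ 0\leqslant j<L},\qquad L=2^k,\quad K=2^{d-k}. \tag{1}$$

Throughout, $1\leqslant k\leqslant d-1$, $\mu=\min(K,L)$ and $\lambda=\max(K,L)$. We write $R_d(f)=\max_k r_k$. One always has $R_d(f)\leqslant2^{\lfloor d/2\rfloor}$, with equality for a generic vector.

Khoromskij [2] showed that exponentials and sines have ranks at most 1 and 2. Grasedyck [3] obtained the bound $p+1$ for polynomials of degree $p$. Oseledets gave explicit cores for polynomials [1, Theorem 6], and proved that the ranks are bounded whenever $f(x+y)$ has finite separation rank [1, Theorem 8]. The latter condition holds for *exponential polynomials*, that is, finite sums $\sum P_\nu(x)e^{\alpha_\nu x}$ with polynomials $P_\nu$. For rational functions only an approximation is obtained [1, Corollary 1]. Later work has mostly treated approximate ranks; see [4], and [5] for bandlimited functions.

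We ask whether these exact constructions miss anything. Can a specially chosen polynomial have much smaller ranks than $\min(p+1,\sqrt n)$? Can a function outside the class of exponential polynomials have slowly growing exact ranks?

Particular functions can be handled by explicit determinants. For example, the unfoldings of $1/x$ are Cauchy matrices. For arbitrary polynomials, the only lower bound known to us is the elementary one, (2) below. For $p>\sqrt n$ it gives a rank of order $n/p$, which is a constant when $p$ is proportional to $n$. We prove the following.

1. Every polynomial of degree $p<n$ has $r_k\geqslant\frac14\min\{p+1,\lceil (n-p)/\lambda\rceil\}$. For each $p$ and $k$ this is sharp up to the factor $\frac14$ (Theorem 1). Thus for $p=n/2$ the largest rank is always of order $\sqrt n$.
2. Polynomials of degree $p=o(n)$ have $R_d=(1-o(1))\min(p+1,2^{\lfloor d/2\rfloor})$. A fixed rational function that is not a polynomial and has no poles on $[a,b]$ has $R_d=(1-o(1))2^{\lfloor d/2\rfloor}$ (Theorem 2).
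3. If $f$ is entire of exponential type and is not an exponential polynomial, then $\limsup_d R_d(f)/2^{\lfloor d/2\rfloor}=1$ on every interval (Theorem 3). The growth assumption cannot be weakened, and the upper limit cannot be replaced by a limit (Theorem 4).

Section 2 counts zeros of a Casorati determinant with multiplicities. This is the folded Wronskian method of Guruswami and Kopparty [6]. What we add is that a single low-rank unfolding forces multiple zeros at almost all grid points, including those not aligned with its rows.

Section 3 reduces the problem to an overinterpolation statement. Results of this kind for polynomial and rational interpolants are due to Coman and Poletsky [7]. Our proof uses two classical devices: comparison of consecutive remainders, as in Padé approximation, and minimum modulus estimates of Cartan's type.

## 2. Shifted determinants and lower bounds for certain functions

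### 2.1. Shifted determinants

An affine change of variable preserves degrees, so in this section the grid is $0,1,\dots,n-1$. Our tool is the matrix function

$$M(x)=[f(x+iL+j)]_{0\leqslant i,j<s},\qquad \Delta(x)=\det M(x),$$

whose size $s$ will be chosen later. If $M$ is analytic at $x_0$, then $\Delta$ vanishes at $x_0$ to order at least $s-\operatorname{rank}M(x_0)$. Indeed, constant row operations make that many rows vanish at $x_0$.

**Lemma 1.** *Let $y_0,\dots,y_{s-1}$ be distinct real numbers. Let $f$ be a polynomial of degree $p\geqslant s-1$, or a rational function that is not a polynomial. Then the functions $f(x+y_i)$ are linearly independent, and $\det[f(x+y_i+j)]_{0\leqslant i,j<s}$ is not identically zero. In the polynomial case its degree is at most $s(p+1-s)$.*

*Proof.* For a polynomial,

$$\sum_i c_if(x+y_i)=\sum_{l=0}^p\frac{f^{(l)}(x)}{l!}\sum_ic_iy_i^l .$$

The derivatives are independent, and the Vandermonde matrix $[y_i^l]$ has rank $s$. So the sum vanishes only if all $c_i=0$. For a rational function, take a pole $z$ with the largest real part and the least $y_i$ with $c_i\ne0$. Exactly one term of the sum has a pole at $z-y_i$, so the sum is nonzero.

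By elimination, the span of the translates has a basis $g_i=x^{e_i}(1+O(1/x))$, $x\to\infty$, with distinct integers $e_i$. Passing to this basis multiplies the determinant by a nonzero constant. Column operations replace $g_i(x+j)$ by the $j$-th forward difference of $g_i$, which is

$$e_i(e_i-1)\cdots(e_i-j+1)\,x^{e_i-j}+O(x^{e_i-j-1}).$$

Hence the determinant has the leading term $\prod_{i<l}(e_l-e_i)\,x^{\sum e_i-s(s-1)/2}$. In the polynomial case $\sum e_i\leqslant sp-s(s-1)/2$. ∎

Suppose that $f$ is a polynomial of degree $p<\lambda$. The $\mu$ long lines (rows or columns) of $A_k$ are values of distinct translates of $f$ at $\lambda$ points. These values determine a polynomial of degree at most $p$, so Lemma 1 gives

$$r_k=\min(p+1,\mu)\qquad\text{for }p<\lambda. \tag{2}$$

### 2.2. Ranks of a polynomial of arbitrary degree

Now let $\lambda\leqslant p<n$ and $r=r_k$. Choose

$$s=\left\lceil\sqrt{(K-1)(L-1)}\right\rceil .$$

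Since $(K-1)(L-1)\leqslant(\sqrt n-1)^2$, we have $1\leqslant s\leqslant\sqrt n\leqslant p$, and Lemma 1 applies. We count the zeros of $\Delta$ in the set $X$ of integers $x$ with $-(s-1)L\leqslant x\leqslant n-s$.

Call row $i$ of $M(x)$ *interior* if $0\leqslant x+iL\leqslant n-s$, so that all its entries are grid values. Let $\nu(x)$ be the number of interior rows. Each row is interior for exactly $n-s+1$ points of $X$, hence

$$\sum_{x\in X}\nu(x)=s(n-s+1). \tag{3}$$

Next, split the columns into groups according to the value of $u=\lfloor (x+j)/L\rfloor$. Let $\gamma(x)$ be the number of groups. For $x\in X$ only the values $-(s-1)\leqslant u\leqslant K-1$ occur. A given $u$ occurs only if $uL-(s-1)\leqslant x\leqslant uL+L-1$. Hence

$$\sum_{x\in X}\gamma(x)\leqslant(K+s-1)(L+s-1). \tag{4}$$

Within group $u$, write $x+j=uL+j'$ with $0\leqslant j'<L$. In an interior row $i$ the entry of $M(x)$ is

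$$f((i+u)L+j')=A_k(i+u,j').$$

Thus the interior rows and one group of columns form a submatrix of $A_k$, which has rank at most $r$. The interior rows therefore have rank at most $r\gamma(x)$, and

$$s-\operatorname{rank}M(x)\geqslant\nu(x)-r\gamma(x).$$

Sum this over $X$ and compare with the degree of $\Delta$. By (3), (4) and Lemma 1,

$$s(p+1-s)\geqslant s(n-s+1)-r(K+s-1)(L+s-1).$$

Since $(K-1)(L-1)/s\leqslant s\leqslant\sqrt n$, it follows that

$$n-p\leqslant r\left(K+L-2+s+\frac{(K-1)(L-1)}s\right)\leqslant r\left(\sqrt K+\sqrt L\right)^2 . \tag{5}$$

For $p<\lambda$, equality (2) gives either $r=p+1$ or $r=n/\lambda$. In the second case the final inequality $n-p\leqslant r(\sqrt K+\sqrt L)^2$ again holds.

A matching example is easy to construct. Choose $\lfloor p/\lambda\rfloor$ long lines of $A_k$, and take a real polynomial of degree $p$ that vanishes at all grid points of these lines. At most $\mu-\lfloor p/\lambda\rfloor=\lceil (n-p)/\lambda\rceil$ long lines remain nonzero. We have proved the following.

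**Theorem 1.** *Let $0\leqslant p<n$ and $1\leqslant k\leqslant d-1$.*

1. *Every polynomial of degree $p$ satisfies*
$$r_k\geqslant\min\left\{p+1,\ \frac{n-p}{(\sqrt K+\sqrt L)^2}\right\}.$$
2. *Some real polynomial of degree $p$, depending on $k$, satisfies*
$$r_k\leqslant\min\left\{p+1,\ \left\lceil\frac{n-p}{\max(K,L)}\right\rceil\right\}.$$

The ratio of the two denominators is $(1+\sqrt{\mu/\lambda})^2$. It never exceeds 4, and it tends to 1 as $|k-d/2|\to\infty$.

**Corollary 1.** *Let a nonzero vector of length $n=2^d$ have QTT-ranks at most $r$, and let $p$ be the degree of its interpolation polynomial. Then*

$$p\leqslant r-1\qquad\text{or}\qquad p\geqslant n-5r\sqrt n .$$

*Proof.* For $k=\lfloor d/2\rfloor$ one has $(\sqrt K+\sqrt L)^2\leqslant(2+3/\sqrt2)\sqrt n<5\sqrt n$. ∎

A gap of a similar kind is known for vectors with entries in $\{0,1\}$, where it is derived from the distribution of primes [8]. Here the entries are arbitrary.

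For fixed $\delta>0$, Corollary 1 shows that $R_d$ has order $\min(p+1,\sqrt n)$ for every polynomial of degree $p\leqslant(1-\delta)n$. This range cannot be enlarged. The polynomial $x(x-1)\cdots(x-p+1)$ has

$$r_k\leqslant\min\{L,\lceil (n-p)/L\rceil\}\leqslant\lceil\sqrt{n-p}\,\rceil$$

for all $k$, which is $o(\sqrt n)$ when $n-p=o(n)$.

### 2.3. Almost full ranks of polynomials and rational functions

For lower degrees, another choice of $s$ removes the constant factor. Let $f$ be a polynomial of degree $p\geqslant\mu-1$, or a rational function that is not a polynomial and has no poles on the grid. Suppose that $t=\mu-r_k>0$, and take

$$s=r_k+\lceil t/3\rceil\leqslant\mu .$$

By Lemma 1, $\Delta\not\equiv0$. At each point $x=uL+j$ with $0\leqslant u\leqslant K-s$ and $0\leqslant j\leqslant L-s$, the matrix $M(x)$ is a submatrix of $A_k$. So $\Delta$ has a zero of order at least $t/3$ there. Moreover,

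$$\mu-s+1\geqslant\frac{2t}3,\qquad \lambda-s+1\geqslant\frac\lambda\mu(\mu-s+1).$$

Hence $\Delta$ has at least $4t^3\lambda/(27\mu)$ zeros, counted with multiplicity.

For a polynomial there are at most $\mu p$ zeros, which gives $(t/\mu)^3\leqslant 27p/(4n)$.

Now let $f=P/Q$ with $\deg P,\deg Q\leqslant m$. The product $\Delta(x)\prod_{i,j}Q(x+iL+j)$ is a nonzero polynomial of degree at most $ms^2\leqslant m\mu^2$. This gives $(t/\mu)^3\leqslant27m/(4\lambda)$. Together with (2), we obtain the next theorem.

**Theorem 2.**

1. *Every polynomial of degree $p$ satisfies*
$$r_k\geqslant\min\left\{p+1,\ \mu\left(1-2(p/n)^{1/3}\right)\right\}.$$
2. *Let $f=P/Q$, where $\deg P,\deg Q\leqslant m$. If $f$ is not a polynomial and has no poles on the grid, then*
$$r_k\geqslant\mu\left(1-2(m/\lambda)^{1/3}\right).$$

Thus the logarithmic estimate in [1, Corollary 1] has no exact counterpart for any rational function other than a polynomial.

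## 3. QTT-ranks of functions of exponential type

An entire function has *exponential type* if $|f(z)|\leqslant Ce^{\tau|z|}$ for some $C,\tau>0$. All bandlimited functions belong to this class. There is now no degree that bounds the number of zeros, so we compare successive grids.

**Theorem 3.** *Let $f$ be entire of exponential type, and let $a<b$. If $f$ is an exponential polynomial, then $R_d(f)$ is bounded. Otherwise*

$$\limsup_{d\to\infty}\frac{R_d(f)}{2^{\lfloor d/2\rfloor}}=1 .$$

The proof needs two lemmas. Write $\|g\|_\rho=\max_{|\zeta|=\rho}|g(\zeta)|$. For a Laurent series $g$, denote by $[g]_+$ its part with nonnegative powers and by $[g]_-$ its part with negative powers.

**Lemma 2.** *Let $T(\zeta)=\sum_{j\geqslant0}b_j\zeta^{-j-1}$ converge for $|\zeta|>\tau$. Let $\rho>\tau$, $H>0$, $N\geqslant1$, and suppose that*

$$\oint_{|\zeta|=\rho}T(\zeta)e^{uH\zeta}\,d\zeta=0,\qquad u=0,\dots,N-1. \tag{6}$$

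*Let $q(\zeta)=c(e^{h\zeta})$, where $h>0$ and $c$ is a polynomial of degree at most $s$. If $\max(H\rho,2h\rho)\leqslant\theta\leqslant1/8$, then*

$$\|T\|_{e\rho}\leqslant\left(8^N\theta^{N/2}+e^{-N/2}\right)\|T\|_\rho, \tag{7}$$

$$\|[qT]_+\|_\rho\leqslant2\cdot8^{N+s}\,\theta^{N-s}\,\|q\|_\rho\|T\|_\rho . \tag{8}$$

*Proof.* Put $w=e^{H\zeta}-1$. On the circle $|\zeta|=\rho$ we have $|w|\leqslant2H\rho\leqslant1/4$ and $\zeta^j=H^{-j}\log^j(1+w)$. Since $|\log(1+w)|<1$ for $|w|\leqslant1/2$, the $l$-th Taylor coefficient of $\log^j(1+w)$ has modulus at most $2^l$.

In the integral $b_j=\frac1{2\pi\mathrm i}\oint T\zeta^j\,d\zeta$, the powers $w^l$ with $l<N$ contribute nothing, by (6). Therefore

$$|b_j|\leqslant\rho\|T\|_\rho\, H^{-j}\cdot2(4H\rho)^N .$$

Use this for $j<N$, and Cauchy's inequality $|b_j|\rho^{-j-1}\leqslant\|T\|_\rho$ for $j\geqslant N$. We get

$$|b_j|\rho^{-j-1}\leqslant8^N\theta^{N-j}\|T\|_\rho\qquad\text{for all }j\geqslant0. \tag{9}$$

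To obtain (7), estimate $\sum|b_j|(e\rho)^{-j-1}$ by (9) for $j<N/2$ and by Cauchy's inequality for $j\geqslant N/2$.

Next, regard $q$ as a polynomial of degree at most $s$ in $z=e^{h\zeta}-1$. If $|z|\leqslant h\rho/2$, then $|\log(1+z)|\leqslant h\rho$. So this polynomial is bounded by $\|q\|_\rho$ in the disc $|z|\leqslant h\rho/2$. On the circle $|\zeta|=2\rho/\theta$ we have $h|\zeta|\leqslant1$, so $|z|\leqslant4h\rho/\theta$. The growth bound for polynomials outside a disc gives $\|q\|_{2\rho/\theta}\leqslant(8/\theta)^s\|q\|_\rho$. Hence the coefficients of $q=\sum a_l\zeta^l$ satisfy

$$|a_l|\rho^l\leqslant8^s\,2^{-l}\theta^{l-s}\|q\|_\rho .$$

Combining this with (9), we find

$$\|[qT]_+\|_\rho\leqslant\sum_{l>j\geqslant0}|a_l||b_j|\rho^{l-j-1}\leqslant8^{N+s}\theta^{N-s}\|q\|_\rho\|T\|_\rho\sum_{l\geqslant1}l\,2^{-l}.$$

The last sum equals 2, which proves (8). ∎

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $q(\zeta)=c(e^{h\zeta})$, where $h>0$ and $c\ne0$ is a polynomial of degree at most $s$. Then there is a function $\ell:\mathbb R\to[0,\infty]$ with $\|\ell\|_{L^2(\mathbb R)}\leqslant C_0s$ such that*

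$$\min_{|\zeta|=e^t}|q(\zeta)|\geqslant\exp\left(-\ell(t)-C_0she^t\right)\|q\|_{e^t}\qquad\text{whenever }he^t\leqslant1/8 .$$

*Proof.* Put $\rho=e^t$. Up to a constant, $q$ is a product of at most $s$ factors $e^{h\zeta}-w$. For each factor we estimate the oscillation of the logarithm of its modulus on the circle $|\zeta|=\rho$.

If $|w-1|>1/2$, the factor equals $(1-w)(1+\xi)$ with $|\xi|\leqslant4h\rho\leqslant1/2$. The oscillation is $O(h\rho)$.

If $|w-1|\leqslant1/2$, write $w=e^{h\zeta_0}$ with $|h\zeta_0|\leqslant\log2$. The factor equals

$$wh(\zeta-\zeta_0)\,E(h(\zeta-\zeta_0)),\qquad E(y)=\frac{e^y-1}y .$$

The function $\log|E|$ is Lipschitz on $|y|\leqslant1$, so it contributes $O(h\rho)$. The oscillation of $\log|\zeta-\zeta_0|$ is zero if $\zeta_0=0$. Otherwise it equals $\omega(t-\log|\zeta_0|)$, where

$$\omega(y)=\log\coth(|y|/2).$$

This function has a logarithmic singularity and decays exponentially, so $\omega\in L^2(\mathbb R)$. Let $\ell$ be the sum of the translates of $\omega$ that occur. There are at most $s$ of them. ∎

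*Proof of Theorem 3.* The first assertion follows from [1, Theorem 8]. Suppose that $f$ is not an exponential polynomial and that the upper limit is less than 1. After a translation we may assume that $a=0$. Fix $\tau$ as in the definition of exponential type.

*Step 1: column relations.* There are $\delta\in(0,1)$ and $k_0\geqslant2$ such that $R_{2k-1}(f)\leqslant(1-\delta)2^{k-1}$ for all $k\geqslant k_0$. Let $h_k$ be the step of the grid with $d=2k-1$, and let $H_k=2^{k-1}h_k$. With $B=4b$ we have

$$h_k\leqslant B4^{-k},\qquad H_k\leqslant B2^{-k}.$$

On this grid the unfolding $A_{k-1}$ has $2^k$ rows and $2^{k-1}$ columns. If its rank is $r$, then its first $r+1$ columns are dependent. So there is a nonzero polynomial $c_k(z)=\sum_jc_{kj}z^j$ of degree at most $(1-\delta)2^{k-1}$ with

$$\sum_jc_{kj}f(uH_k+jh_k)=0,\qquad u=0,\dots,2^k-1. \tag{10}$$

The Borel transform $F(\zeta)=\sum_{j\geqslant0}f^{(j)}(0)\zeta^{-j-1}$ converges for $|\zeta|>\tau$, by Cauchy's inequalities. Termwise integration gives

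$$f(x)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}F(\zeta)e^{x\zeta}\,d\zeta,\qquad\rho>\tau .$$

Put

$$q_k(\zeta)=c_k(e^{h_k\zeta}),\qquad T_k=[q_kF]_- .$$

The function $[q_kF]_+$ is entire. Hence (10) says that $T_k$ satisfies (6) with $H=H_k$ and $N=2^k$.

Moreover, $T_k\not\equiv0$. Otherwise $F=[q_kF]_+/q_k$ would be meromorphic in the plane and analytic at infinity, hence rational. By the residue theorem, $f$ would then be an exponential polynomial. We may therefore define

$$\varphi_k(t)=\log\frac{\|T_k\|_{e^t}}{\|q_k\|_{e^t}},\qquad t>\log\tau .$$

We shall show that $\varphi_k$ decreases steeply in $t$, but changes too little with $k$ to do so on a whole half-line. In Steps 2 and 3 the number $t$ is fixed, $\rho=e^t$, and the meaning of "large $k$" may depend on $t$. We use Lemma 2 with

$$N=2^k,\qquad s=\lfloor(1-\delta)2^k\rfloor,\qquad\theta=B\rho\,2^{-k}.$$

For large $k$ its hypotheses hold for $T\in\{T_k,T_{k+1}\}$ and $q\in\{q_k,q_{k+1}\}$.

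*Step 2: dependence on $t$.* By (7), $\|T_k\|_{e\rho}\leqslant e^{-N/4}\|T_k\|_\rho$ for large $k$. By the maximum principle, $\|q_k\|_{e\rho}\geqslant\|q_k\|_\rho$. Hence

$$\varphi_k(t)-\varphi_k(t+1)\geqslant2^{k-2}\qquad\text{for large }k. \tag{11}$$

*Step 3: dependence on $k$.* The function

$$q_{k+1}T_k-q_kT_{k+1}=q_k[q_{k+1}F]_+-q_{k+1}[q_kF]_+$$

is entire. It therefore equals $[q_{k+1}T_k]_+-[q_kT_{k+1}]_+$. Put

$$U=\|q_{k+1}\|_\rho\|T_k\|_\rho,\qquad V=\|q_k\|_\rho\|T_{k+1}\|_\rho .$$

By (8),

$$\|q_{k+1}T_k-q_kT_{k+1}\|_\rho\leqslant\eta_k(U+V), \tag{12}$$

where, for large $k$,

$$\eta_k=2\cdot64^{2^k}\left(B\rho2^{-k}\right)^{\delta2^k}\leqslant\exp\left(-\delta k2^{k-1}\right).$$

Let $\ell_k$ be the function that Lemma 3 associates with $q_k$, so that $\|\ell_k\|_{L^2}\leqslant C_02^k$. The set where $\ell_k>k^{2/3}2^k$ has measure at most $C_0^2k^{-4/3}$. These measures are summable. By the Borel–Cantelli lemma, almost every $t$ satisfies $\ell_k(t)\leqslant k^{2/3}2^k$ for large $k$. Fix such a $t>\log\tau$, and put

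$$\kappa_k=\exp\left(-1-\ell_k(t)-\ell_{k+1}(t)\right).$$

Then $\eta_k\leqslant\kappa_k/2$ for large $k$. Since $2^kh_k\to0$, Lemma 3 also shows that, for large $k$, both $q=q_k$ and $q=q_{k+1}$ satisfy $|q|\geqslant\kappa_k\|q\|_\rho$ on the circle $|\zeta|=\rho$. Now (12) gives

$$\kappa_kU\leqslant\|q_{k+1}T_k\|_\rho\leqslant V+\eta_k(U+V).$$

Thus $U\leqslant4V/\kappa_k$, and in the same way $V\leqslant4U/\kappa_k$. As $\log(V/U)=\varphi_{k+1}(t)-\varphi_k(t)$, we obtain

$$|\varphi_{k+1}(t)-\varphi_k(t)|\leqslant3+\ell_k(t)+\ell_{k+1}(t)\qquad\text{for large }k. \tag{13}$$

*Step 4: the contradiction.* Put $W_k=2^{1-k}\sum_{j=k_0}^k\ell_j$. Then $\|W_k\|_{L^2(\mathbb R)}\leqslant4C_0$. Summation of (13) gives

$$2^{-k}|\varphi_k(t)|\leqslant W_k(t)+o(1),\qquad k\to\infty,$$

for almost every $t>\log\tau$. Together with (11), this implies

$$\liminf_{k\to\infty}\left(W_k(t)+W_k(t+1)\right)\geqslant\frac14$$

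almost everywhere on a half-line. By Fatou's lemma, the left side has $L^2$-norm at most $8C_0$. This is impossible, and the theorem is proved. ∎

Both restrictions in Theorem 3 are necessary.

**Theorem 4.** *Let $[a,b]=[0,1]$. Let $\beta$ and $\psi$ be nonnegative nondecreasing functions on $[0,\infty)$ that tend to infinity, however slowly.*

1. *There is an entire function $f$, not an exponential polynomial, such that $|f(z)|\leqslant e^{|z|\psi(|z|)}$ and $R_d(f)\leqslant\beta(d)$ for all $d$.*
2. *There is an entire function $f$, not an exponential polynomial, such that $|f(z)|\leqslant e^{|\operatorname{Im}z|}$ and $R_d(f)\leqslant\beta(d)$ for infinitely many $d$.*

*Both functions are real and bounded on the real line.*

*Proof.* 1. Choose integers $2\leqslant d_1<d_2<\dots$ with $\beta(d_j)\geqslant2j$, and put

$$f(z)=\sum_{j\geqslant1}\varepsilon_j\sin\alpha_jz,\qquad\alpha_j=\pi\prod_{d=1}^{d_j}(2^d-1),\qquad\varepsilon_j=2^{-j}\inf_{\rho\geqslant0}e^{\rho\psi(\rho)-\alpha_j\rho}.$$

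Then $0<\varepsilon_j\leqslant2^{-j}$, the series converges locally uniformly, and the growth bound holds. On the grid with $2^d$ points, all terms with $d_j\geqslant d$ vanish. If no terms remain, the rank is zero. If $J\geqslant1$ terms remain, then $R_d(f)\leqslant2J\leqslant\beta(d_J)\leqslant\beta(d)$.

2. Put $d_1=2$. Given $d_1,\dots,d_j$, let $\Gamma_j$ be the union of the corresponding grids. Choose $d_{j+1}>d_j$ with $\beta(d_{j+1})\geqslant\sum_{l\leqslant j}(|\Gamma_l|+1)$. Take numbers $0<\sigma_j\leqslant1/|\Gamma_j|$ that are linearly independent over $\mathbb Q$, and put

$$f(z)=\sum_{j\geqslant1}2^{-j}\prod_{y\in\Gamma_j}\sin\left(\sigma_j(z-y)\right).$$

The $j$-th product is bounded by $e^{|\operatorname{Im}z|}$ and is a combination of $|\Gamma_j|+1$ exponentials. On the grid with $d=d_{j+1}$ only the first $j$ terms remain, so $R_d(f)\leqslant\beta(d)$. The frequency $|\Gamma_j|\sigma_j$ occurs in the $j$-th product and in no other.

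In both cases $f$ is an absolutely convergent trigonometric series with infinitely many nonzero coefficients. Its Fourier transform therefore has infinite support. Hence $f$ satisfies no nontrivial homogeneous linear differential equation with constant coefficients, and it is not an exponential polynomial. ∎

The function $\beta$ cannot be replaced by a constant. Suppose that $f\in C^r[a,b]$ has $R_d(f)\leqslant r$ for infinitely many $d$. In the middle unfolding take the first $r+1$ columns, and rows whose initial points tend to prescribed $y_0,\dots,y_r\in[a,b]$. Passing to divided differences in the columns and then to the limit gives $\det[f^{(j)}(y_i)]=0$. So $f,f',\dots,f^{(r)}$ are linearly dependent, and $f$ is an exponential polynomial.

## 4. Conclusion

The polynomial rank bound of [1, 3], combined with the trivial bound $2^{\lfloor d/2\rfloor}$, is asymptotically exact for every polynomial of degree $o(n)$. It has the right order up to degree $(1-\delta)n$ for each fixed $\delta>0$. Among rational functions and entire functions of exponential type, only exponential polynomials have exact maximal ranks that stay a fixed fraction below the generic value on all fine grids. Once any faster growth is allowed, other functions with arbitrarily slowly growing ranks appear.

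These results do not bound approximate ranks, which can be much smaller [1, 3, 5]. Also, Theorem 1 is sharp for each unfolding separately. We do not know whether the term $r\sqrt n$ in Corollary 1 can be reduced by using all unfoldings at once.
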